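# No Finite Set of Rules Completes the Measurement Pattern of a Linear Latent Variable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva, Scheines, Glymour and Spirtes gave three rules, each built on six observed variables, that use tetrad constraints to show that two variables have no common parent. We ask how many variables such a rule may need, and whether any finite stock of rules is enough. We show that (1) for every $n\ge5$ there is a valid rule on $n$ variables, none of which can be spared; (2) no finite system of rules is sound and complete, even if the rules are recursive and may test arbitrary polynomial constraints on covariances; and (3) deciding whether two variables share a latent parent in some tetrad equivalent model is NP-complete, even when the generating graph is given and has bounded degree. Result (2) needs no assumption from complexity theory. Results (2) and (3) also hold for the undirected edges of the measurement pattern.

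**Keywords:** latent variable models, tetrad constraints, measurement patterns, completeness

## 1. What we will show

A measurement pattern (Silva et al., 2006) makes two kinds of claim about a pair of observed variables: that they have no latent parent in common, and that neither is an ancestor of the other. Each claim must hold in every linear latent variable model that entails the given vanishing tetrads and partial correlations. The algorithm FindPattern obtains claims of the first kind from vanishing partial correlations and from three rules, CS1, CS2 and CS3. Its authors leave open how to find everything that equivalent models have in common.

Each of the three rules is built on six variables, with a few auxiliary ones in the case of CS2. Is there a reason for so small a number? Experience with conditional independence suggests that there is. Four rules, applied repeatedly, complete the pattern of a directed acyclic graph (Meek, 1995), and ten do the same when hidden and selection variables are allowed (Zhang, 2008). One might expect a few more rules of the CS kind to complete the measurement pattern.

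We show that this expectation fails. The evidence that two variables have no common parent can involve every variable that was measured. Our first examples of this can still be handled by one recursive rule, but we then prove that no finite system of recursive rules handles all cases. Pentads, larger minors and other polynomial constraints do not repair the failure. Finally, we determine the cost of completeness: each entry of the complete pattern is an NP-complete problem.

## 2. Illustrative principles

Write $a\leftrightarrow b$ for a parentless latent variable whose only children are $a$ and $b$. Consider a model with a latent $P$ and five observed variables:

$$P\to V_2,V_3,V_4,\qquad V_1\leftrightarrow P\leftrightarrow V_5,\qquad V_2\leftrightarrow V_5 .$$

All three tetrads vanish among $V_1,\dots,V_4$. So in any equivalent model one latent d-separates these four variables, and it is the only candidate for a common parent of $V_1$ and $V_2$. The further constraint $\sigma_{23}\sigma_{45}=\sigma_{24}\sigma_{35}$ shows that this latent is correlated with $V_5$. Since $\sigma_{15}=0$, it cannot be a parent of $V_1$. FindPattern misses this conclusion. Moreover, the step from $V_4$ to $V_5$ can be repeated, carrying the identity of the latent along a strip of any length.

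A second mechanism cannot be captured by propagation of this kind. Suppose that tetrads identify three correlated latents $u,m,v$ and show that $m$ d-separates $u$ from $v$. Then $m$ is an unconfounded cause of $u$ or of $v$, but both

$$u\leftarrow m\leftrightarrow v\qquad\text{and}\qquad u\leftrightarrow m\to v$$

are possible. The triple acts as a switch. The setting of a switch would ordinarily show in the correlations of $u$ and $v$ with other latents, but impure indicators can conceal exactly those correlations. A tetrad that *fails* to vanish can then forbid a combination of settings without revealing any single setting. We use such switches to encode graph coloring in the question whether two variables can share a parent.

## 3. Related work

The closest work is Silva et al. (2006), whose lemma on four variables with three vanishing tetrads we use throughout. They also prove that selecting a pure submodel with three indicators per latent from a given pattern is NP-complete. That problem begins once a pattern is available, whereas ours concerns what the pattern can contain. Silva (2010) adds rules on six and seven variables that recognize certain impurities. Huang et al. (2022) and Dong et al. (2024) use higher rank constraints to identify latent structure under graphical restrictions on the model. Without such restrictions, Dai et al. (2026) characterize equivalence for linear non-Gaussian models and leave the Gaussian case open.

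When only conditional independence is used, all invariant edge marks can be learned with polynomially many tests if the ancestral graph has bounded degree (Claassen et al., 2013). Wang and Zhou (2026) show that completing a partial ancestral graph becomes NP-hard once background knowledge is added. For knowledge at a fixed number of vertices, their problem is again polynomial at bounded degree. Our hardness result uses no background knowledge and holds at bounded degree, and our result on rules does not assume $\mathrm P\ne\mathrm{NP}$.

Studený (1992) and Sullivant (2009) prove that implication among conditional independence statements has no finite axiomatization. Those results concern the derivation of constraints from other constraints. Here all constraints are given, and the conclusions concern the graph.

Several ingredients are borrowed. Reading a minimal independence as a disjunction of ancestral claims is central to Claassen and Heskes (2011). The graph of uncorrelated error pairs of a one-factor model appears in Stanghellini (1997). Concealing some latent correlations produces a situation like learning from overlapping variable sets (Triantafillou et al., 2010). The logical lower bound to which we reduce is due to Dawar (1998).

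## 4. Notation, assumptions and definitions

We keep the assumptions of Silva et al. (2006). A *latent variable graph* is a directed acyclic graph (DAG) with observed and latent vertices, in which no observed vertex is an ancestor of a latent one. Each variable is a linear function of its parents plus an independent Gaussian error of positive variance. The number of latents is unrestricted.

A graph *entails* a polynomial constraint on covariances if the constraint holds for all parameter values. All statements about covariances below are meant in this sense. In particular, two vertices are *correlated* if their covariance is not identically zero. We write $\rho$ for correlations and put

$$[ab\,|\,cd]=\sigma_{ac}\sigma_{bd}-\sigma_{ad}\sigma_{bc}.$$

For four distinct variables this is a tetrad difference. The equation $[ac\,|\,bc]=0$ says that $\rho_{ab.c}=0$.

**Definition 1 (Equivalence)** *The class $\mathcal T(G)$ consists of the latent variable graphs, on the observed variables of $G$, that entail the same vanishing tetrads and the same vanishing partial correlations of orders zero and one as $G$. The class $\mathcal A(G)\subseteq\mathcal T(G)$ consists of those that entail exactly the same polynomial constraints on the observed covariances.*

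The constraints defining $\mathcal T(G)$ are those read by FindPattern. Membership in $\mathcal A(G)$ is algebraic equivalence (van Ommen and Mooij, 2017).

**Definition 2 (Complete pattern)** *A pair of observed variables is* parent-excluded *for $G$ if it has no common latent parent in any member of $\mathcal T(G)$. It is* ancestor-excluded *if in no member is one of the two an ancestor of the other. A measurement pattern is* complete *if it omits a shared latent for every parent-excluded pair and omits the undirected edge for every ancestor-excluded pair.*

**Definition 3 (Rule system)** *A* test *asks whether a fixed polynomial in the covariances of a tuple of observed variables vanishes. A* rule system *has finitely many tests, finitely many auxiliary predicates on observed variables, and finitely many rules "if $\varphi(\mathbf x)$, record $R(\mathbf x)$." Here $R$ is an auxiliary predicate and $\varphi$ is any first-order formula in equality, the tests and the auxiliary predicates. The predicates start empty, and the rules are applied in parallel until nothing changes. A fixed number of such phases may be run in succession. One binary predicate is the output.*

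*The system is* sound *if, when the tests are answered according to any latent variable graph $G$, no output pair has a common latent parent in $G$. It is* complete *if it always outputs every parent-excluded pair. Soundness and completeness for ancestry are defined in the same way.*

CS1 and CS3 are single rules of this form, and CS2 uses two auxiliary predicates. Recursion in the style of Meek's rules is allowed. The definition of completeness is generous: a system may consult constraints other than tetrads, but it need only find the conclusions that hold throughout $\mathcal T(G)$.

## 5. Rules for excluding a common parent

The first mechanism of Section 2 gives a rule of every size. All proofs are in Appendix B.

**Lemma 4 (Strip Test)** *Let $V_1,\dots,V_n$, $n\ge5$, be distinct observed variables such that:*

1. *all three tetrads vanish among $V_1,\dots,V_4$, and no two of these four are uncorrelated, marginally or given one other observed variable;*
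2. *$V_i$ and $V_j$ are correlated whenever $|i-j|\le2$;*
3. *$[V_iV_{i+3}\,|\,V_{i+1}V_{i+2}]=0$ for $2\le i\le n-3$;*
4. *$V_1$ and $V_n$ are uncorrelated.*

*Then $V_1$ and $V_2$ have no common parent.*

None of these rules can be shortened.

**Theorem 5** *For every $n\ge5$ there is a latent variable graph with $n$ observed variables for which $\{V_1,V_2\}$ is parent-excluded, but ceases to be so when any one of the other $n-2$ variables is deleted.*

The whole family of strip tests can be expressed with one recursive predicate, which remembers $V_1$, $V_2$ and the last three variables of the strip. To rule out recursion we need the second mechanism. Let $\Gamma$ be a finite undirected graph with a distinguished vertex $w_0$. Call $(\Gamma,w_0)$ *colorable* if the connected component of $w_0$ has a proper 3-coloring.

**Theorem 6** *From $(\Gamma,w_0)$ one can construct in polynomial time a latent variable graph $G_\Gamma$, whose observed variables are childless and include $A$, $N^1$ and $Y$, with the following properties.*

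1. *If $(\Gamma,w_0)$ is colorable, some member of $\mathcal A(G_\Gamma)$ contains a common latent parent of $A$ and $N^1$, and also the edge $Y\to A$.*
2. *Otherwise $\{A,N^1\}$ is parent-excluded and $\{A,Y\}$ is ancestor-excluded.*

*The construction has a* dense *version, which entails no vanishing partial correlation of any order among observed variables. It also has a* sparse *version, whose maximum degree is bounded by a function of the maximum degree of $\Gamma$.*

The construction is given in Appendix A. Part 1 produces a model in the smaller class $\mathcal A(G_\Gamma)$, while part 2 excludes all models in the larger class $\mathcal T(G_\Gamma)$. This is why tests beyond tetrads do not help.

**Theorem 7** *No rule system is sound and complete for common parents, and none is sound and complete for ancestry.*

General algorithms can do things that rule systems cannot, such as ordering the variables or searching over candidate models. For them we have the following classification.

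**Theorem 8** *Given a latent variable graph $G$ and two observed variables, each of the following questions is NP-complete:*

1. *Do the two variables have a common latent parent in some member of $\mathcal T(G)$?*
2. *Is one of them an ancestor of the other in some member of $\mathcal T(G)$?*

*Both remain NP-hard for graphs $G$ of degree at most an absolute constant, and also for graphs that entail no vanishing partial correlation among observed variables. They remain NP-hard if $\mathcal T(G)$ is replaced by any class between $\mathcal A(G)$ and $\mathcal T(G)$.*

Thus a complete pattern can be computed with two NP queries per pair of variables, and it can be computed in polynomial time if and only if $\mathrm P=\mathrm{NP}$. The last sentence of the theorem covers the classes obtained by also fixing all vanishing partial correlations, or all rank constraints.

## 6. Relations among the unobserved

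BuildPureClusters discards variables until a pure measurement model remains. The discarded variables may still determine causal directions among the latents that are kept. Extracting that information is hard even for two latents.

**Corollary 9** *Suppose we are given a latent variable graph $G$ and two triples of observed variables that form a pure measurement model of two correlated latents. In each member of $\mathcal T(G)$, each triple is d-separated by a unique latent. It is coNP-hard to decide whether the first of these latents is an ancestor of the second in every member. The same holds for $\mathcal A(G)$.*

## 7. Conclusion

The incompleteness of FindPattern cannot be cured by lengthening its list of rules. Any sound rule system must leave out some valid conclusions, and so must any sound polynomial-time procedure unless $\mathrm P=\mathrm{NP}$. These are worst-case statements about population constraints, and they do not affect the correctness of FindPattern or BuildPureClusters. Two questions remain open:

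- Our sparse models have bounded but large degree. Is there a complete rule system when each indicator is known to have at most one correlated error?
- Our equivalent models share all equality constraints and a common family of covariance matrices (Lemma 10), but may differ in their inequality constraints. What happens if equivalent models must generate exactly the same set of covariance matrices?

## Appendix A. The construction

### A.1 Factors, links and angles

We call the named latents *factors*. The parentless latent represented by a bidirected edge is the *source* of that edge.

For each vertex $w$ of $\Gamma$, take a complete binary tree of depth two, with root $S_w$ and leaves $T_{w,0},\dots,T_{w,3}$. Take one more tree, the *gate*, with root $S$ and two leaves $T_*$ and $F$. The following pairs of leaves are *in conflict*:

- $T_{w,i}$ and $T_{w',j}$, when $ww'$ is an edge of $\Gamma$ and either $i=j\ne0$ or exactly one of $i,j$ is $0$;
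- $T_*$ and $T_{w_0,0}$.

A *selection* is a choice of one leaf from each tree with no two in conflict. Choosing $F$ and all the $T_{w,0}$ always gives a selection, which we call $s_0$. If $T_*$ is chosen, the indices chosen on the component of $w_0$ are all nonzero and form a proper coloring. Conversely, such a coloring extends by zeros to a selection containing $T_*$. Hence

$$\text{some selection contains }T_*\iff(\Gamma,w_0)\text{ is colorable}.\tag{1}$$

The factors are the nodes of all the trees, a *follower* $\bar T$ for each leaf $T\ne F$, two nodes $K_{TU}$ and $K_{UT}$ for each conflict $\{T,U\}$, and one more node $N$.

The following pairs of factors are *links*:

- each tree edge, and each pair $T,\bar T$;
- each of $\bar T,\bar U$ with each of $K_{TU},K_{UT}$;
- $S_w,S_{w'}$ for each edge $ww'$ of $\Gamma$, and $S,S_{w_0}$;
- $N,F$.

The following triples are *angles*:

- $(c,m,c')$, where $c,c'$ are the two children of a tree node $m$;
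- $(m,T,\bar T)$, where $m$ is the tree parent of a leaf $T\ne F$;
- $(T,\bar T,K)$, where $K$ is $K_{TU}$ or $K_{UT}$ for some $U$.

The middle of an angle is linked to both ends. The two ends are not linked, and they determine the angle. A pair of factors is *visible* if it is a link or the pair of ends of an angle.

### A.2 Observed variables

Each factor $v$ has three observed indicators $v^1,v^2,v^3$. There are four more observed variables $A,B,D,Y$, called *items*. An indicator of $u$ is *exposed* to the factor $v$ if $u,v$ is visible. All four items are exposed to $S$ and $N$, and $Y$ is also exposed to $F$.

In the dense version, every pair of variables is called *near*. For the sparse version, add to $\Gamma$ a vertex $*$ adjacent to $w_0$, and give each factor and observed variable a *site*:

- the nodes and followers of the tree of $w$ have site $\{w\}$;
- the nodes of the gate, $\bar T_*$, $N$ and the items have site $\{*\}$;
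- $K_{TU}$ has the union of the sites of $T$ and $U$;
- an indicator has the site of its factor.

Two variables are then near if their sites contain equal or adjacent vertices.

Table 1 defines a symmetric matrix $\Sigma_\Gamma$. Its diagonal entries and the symbols $\ell,x,z,p,q,t$ are independent indeterminates, with $x$ and $z$ indexed by unordered pairs. All pairs in rows 1–5 are near.

| Row | Pair | Entry |
|---|---|---|
| 1 | $v^i,v^j$ with $i\ne j$ | $\ell_{v^i}\ell_{v^j}$ |
| 2 | $u^i,v^j$ with $u,v$ a link | $\ell_{u^i}\ell_{v^j}x_{uv}$ |
| 3 | $u^i,v^j$ with $(u,m,v)$ an angle | $\ell_{u^i}\ell_{v^j}x_{um}x_{mv}$ |
| 4 | $Z,v^i$ with $Z$ an item exposed to $v$ | $\ell_{v^i}x_{Zv}$ |
| 5 | $(A,F^1),\ (A,D),\ (B,F^1),\ (B,D)$ | $p\ell_{F^1},\ pq,\ tp\ell_{F^1},\ tpq$ |
| 6 | any other near pair $Z,Z'$ | $z_{ZZ'}$ |
| 7 | any pair that is not near | $0$ |

*Table 1: The off-diagonal entries of $\Sigma_\Gamma$.*

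### A.3 The models

A selection $s$ marks a path from root to leaf in each tree. The graph $G(s)$ has the following edges.

1. For a tree node $m$ with child $c$: the edge $m\leftrightarrow c$ if $m$ is marked and $c$ is not, and $m\to c$ otherwise.
2. The edges $T\to\bar T$, and $\bar T\to K$ for each node $K=K_{TU}$ or $K_{UT}$.
3. A bidirected edge for each link between roots, and $N\leftrightarrow F$.
4. The edges $v\to v^i$, and $Z\leftrightarrow v$ for each item $Z$ exposed to $v$.
5. The edges $F\to D$, $A\leftrightarrow F$ and $B\leftrightarrow F$.
6. A bidirected edge for each pair in row 6.

We set $G_\Gamma=G(s_0)$.

If $s$ contains $T_*$, we also define $G'(s)$. Delete $A\leftrightarrow F$ and $B\leftrightarrow F$ from $G(s)$, and add

$$A\leftrightarrow F^1,\qquad A\leftrightarrow D,\qquad N\to A,\qquad Y\to A,\qquad A\to B.$$

All these graphs are acyclic, and in none is an observed vertex an ancestor of a latent one.

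**Lemma 10** *Each of the graphs $G(s)$ and $G'(s)$ entails exactly those polynomial constraints that vanish identically on $\Sigma_\Gamma$. Each of them generates $\Sigma_\Gamma$ whenever the diagonal entries are sufficiently close to $1$ and the other indeterminates are positive and sufficiently small.*

## Appendix B. Proofs

We need a few more definitions, which apply to any DAG.

- $\mathrm{An}(a)$ is the set of ancestors of $a$, including $a$.
- A *trek* from $a$ to $b$ is a pair of directed paths from a common *top* to $a$ and to $b$, called its two *sides*. The sides may have length zero and may intersect.
- A *choke point* of $[ab\,|\,cd]$ is a vertex that lies on the $\{a,b\}$ side of every trek from $\{a,b\}$ to $\{c,d\}$, or on the $\{c,d\}$ side of every such trek.
- A vertex $P\notin\{a,b\}$ *separates* $a$ and $b$ if $[aP\,|\,bP]=0$, that is, $\rho_{ab}=\rho_{aP}\rho_{Pb}$. This is d-separation by $\{P\}$.
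- $R_P(a)$ is the set of vertices with a directed path to $a$ that avoids $P$.
- $P\Rightarrow a$ means that $P$ is a proper ancestor of $a$ and $R_P(a)\cap\mathrm{An}(P)=\emptyset$. In words, $P$ is an unconfounded cause of $a$.

A covariance is the sum, over treks, of the error variance at the top times the edge coefficients on both sides. No terms cancel, so two vertices are correlated exactly when they have a common ancestor. Splitting the paths into $a$ according to whether they contain $P$ gives

$$a=\beta P+e,\tag{2}$$

where $\beta$ is the total effect of $P$ on $a$, and $e$ is a combination of the errors of $R_P(a)$. Again no terms cancel, so $\sigma_{eb}=0$ exactly when $R_P(a)\cap\mathrm{An}(b)=\emptyset$.

We use the Tetrad Representation Theorem of Spirtes et al. (2000) in the form given by Sullivant et al. (2010, Theorem 2.8), which allows rows and columns to overlap.

**Theorem 11** *For $a\ne b$ and $c\ne d$, a DAG entails $[ab\,|\,cd]=0$ if and only if $[ab\,|\,cd]$ has a choke point.*

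**Lemma 12** *Let $a,b,P$ be distinct vertices.*

*(i) $P$ separates $a$ and $b$ if and only if, after possibly exchanging $a$ and $b$, the set $R_P(a)$ is disjoint from $\mathrm{An}(b)\cup\mathrm{An}(P)$. In that case $P$ lies on every trek between $a$ and $b$, and $P\Rightarrow a$ if they are correlated.*

*(ii) If $P\Rightarrow a$ and $P$ separates $a$ and $b$, then $\rho_{ac}=\rho_{aP}\rho_{Pc}$ for every $c\in\mathrm{An}(b)$.*

*(iii) If $P$ separates every pair among three pairwise correlated vertices, then $P$ is an unconfounded cause of at least two of them, and no other vertex separates all three pairs.*

**Proof:** (i) Because of the trek of length zero at $P$, the only possible choke point of $[aP\,|\,bP]$ is $P$. The stated condition says that it is one. If a trek between $a$ and $b$ exists, its $a$ side contains $P$, so $P$ is an ancestor of $a$.

(ii) In (2) we have $\sigma_{eP}=0$, so $[aP\,|\,bP]=\sigma_{eb}\sigma_{PP}$. Hence $R_P(a)$ is disjoint from $\mathrm{An}(b)\supseteq\mathrm{An}(c)$, and $\sigma_{ec}=0$.

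(iii) By (i), each pair contains a vertex of which $P$ is an unconfounded cause, so there are at least two such vertices. They are joined by a trek with top $P$. A second separator $Q$ lies on that trek, so it is a descendant of $P$. By symmetry $P$ is a descendant of $Q$, and so $P=Q$. □

The next lemma is due to Silva et al. (2006). We include a short proof.

**Lemma 13** *Suppose all three tetrads vanish among four observed variables, and no two of them are uncorrelated, marginally or given one other observed variable. Then some latent separates all six pairs.*

**Proof:** Call the variables $1,2,3,4$. After relabeling, $[12\,|\,34]$ has a choke point $P$ on the $\{1,2\}$ side. After possibly exchanging $1$ with $2$ and $3$ with $4$, $[13\,|\,24]$ has a choke point $Q$ on the $\{1,3\}$ side.

As the variables are correlated, $P$ is an ancestor of $1$ and $2$. A trek between these two with top $P$ must contain $Q$. Likewise there is a trek between $1$ and $3$ with top $Q$, and it contains $P$. So $P=Q$.

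It follows that $R_P(1)$ and $R_P(2)$ are disjoint from $\mathrm{An}(3)\cup\mathrm{An}(4)$, and that $R_P(1)$ and $R_P(3)$ are disjoint from $\mathrm{An}(2)\cup\mathrm{An}(4)$. Both unions contain $\mathrm{An}(P)$. By Lemma 12(i), $P$ separates every pair not containing $P$. The hypothesis on partial correlations then forces $P$ to be latent. □

### B.1 Strips

**Proof of Lemma 4:** Let $P$ be the latent given by Lemma 13 for $V_1,\dots,V_4$. We show by induction that $P$ separates all pairs in each consecutive triple.

Let $a,b,c,d$ be $V_i,\dots,V_{i+3}$ with $i\ge2$, and suppose the claim holds for $a,b,c$. Then $\sigma_{ab}/\sigma_{ac}=\sigma_{Pb}/\sigma_{Pc}$, so condition 3 gives $\sigma_{db}\sigma_{Pc}=\sigma_{dc}\sigma_{Pb}$. This equation is symmetric in $b$ and $c$. By Lemma 12(i) we may therefore assume that $R_P(b)$ is disjoint from $\mathrm{An}(c)\cup\mathrm{An}(P)$. Substituting $b=\beta P+e$ yields

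$$\sigma_{de}\,\sigma_{Pc}=\beta\,[dP\,|\,cP].$$

Every term on the left contains the error variance of a vertex of $R_P(b)$, and no term on the right does. So both sides vanish. Since $\beta$ and $\sigma_{Pc}$ are nonzero, $P$ separates $d$ from both $b$ and $c$. This completes the induction.

In particular $P$ separates the correlated variables $V_{n-1}$ and $V_n$, so $P$ and $V_n$ have a common ancestor. If $L$ were a common parent of $V_1$ and $V_2$, the trek $V_1\leftarrow L\to V_2$ would contain $P$, giving $L=P$. Then $V_1$ and $V_n$ would be correlated, contrary to condition 4. □

**Proof of Theorem 5:** Let $J$ be the undirected graph on $\{1,\dots,n\}$ whose edges are $\{1,4\}$ and all pairs at distance one or two. Take a latent $P$ with children $V_2,\dots,V_{n-1}$, and add $V_1\leftrightarrow P\leftrightarrow V_n$. Add $V_i\leftrightarrow V_j$ for each pair outside $J$ other than $\{1,n\}$.

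On edges of $J$ the covariance has the form $\ell_i\ell_j$. We have $\sigma_{1n}=0$, and each remaining covariance and each variance can be varied on its own. So a tetrad vanishes exactly when its four pairs form a 4-cycle of $J$. The only vanishing partial correlation of order at most one is $\rho_{1n}$. Lemma 4 thus applies to every member of the class.

Now delete $V_k$, where $k\ge3$. Split the remaining indices into those below $k$ and those above $k$. If $4\le k<n$, the only edge of $J-k$ between the parts is $\{k-1,k+1\}$. If $k=3$, the edges between the parts are $\{1,4\}$ and $\{2,4\}$, and the vertices $1,2$ have no neighbors outside $\{1,2,4\}$. If $k=n$, the upper part is empty. In every case, each 4-cycle of $J-k$ lies within one part.

Give each nonempty part its own parentless latent, as a parent of all its variables. Join every pair by a bidirected edge, except $\{1,n\}$ and the edges of $J$ within a part. By the same reasoning as before, this model has exactly the vanishing tetrads and partial correlations of order at most one that survive the deletion. In it $V_1$ and $V_2$ share a latent parent. □

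### B.2 The constructed models are equivalent

**Proof of Lemma 10:** We first show that the covariance matrix at generic parameters has the form of Table 1. Rescale the factors to variance $1$. Let $\ell_{v^i}$ be the coefficient of $v\to v^i$, and put $x_{uv}=\sigma_{uv}$ and $x_{Zv}=\sigma_{Zv}$.

*Step 1: the middle of each angle separates its ends.* We check the condition of Lemma 12(i).

For an angle $(c,m,c')$, at least one child, say $c$, has the edge $m\to c$. Then $R_m(c)$ consists of $c$ and the sources of the bidirected edges at $c$. These edges lead to a tree child of $c$ or, if $c=F$, to $N$ or an item. So no member of $R_m(c)$ is an ancestor of $m$ or $c'$.

For an angle $(m,T,\bar T)$ we have $R_T(\bar T)=\{\bar T\}$, and the condition is immediate.

For an angle $(T,\bar T,K)$ arising from a conflict $\{T,U\}$, we have $R_{\bar T}(K)=\{K\}\cup\mathrm{An}(\bar U)$. It suffices to show that $\bar T$ and $\bar U$ have no common ancestor. One of $T,U$ is not selected, say $U$. Let $c$ be the highest unmarked node on the tree path from the root to $U$. The ancestors of $\bar U$ are $\bar U$, the tree nodes from $c$ to $U$, and the source of the bidirected edge above $c$. None of them is an ancestor of a follower in another tree.

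*Step 2: rows 1–4.* The set $R_v(v^i)$ consists of $v^i$ and the sources of edges $v^i\leftrightarrow Z'$. Here $Z'$ is observed, is not an indicator of $v$, and is not exposed to $v$. The only edges out of observed vertices are $Y\to A\to B$ in $G'(s)$, and along these edges no new exposure appears. So no member of $R_v(v^i)$ is an ancestor of a factor, of another indicator of $v$, or of a variable exposed to $v$. For each such variable $Z$, (2) gives $\sigma_{v^iZ}=\ell_{v^i}\sigma_{vZ}$. With Step 1, this gives rows 1–4.

*Step 3: row 5.* In $G(s)$, every trek from $A$ or $B$ to $F^1$ or $D$ has $F$ on the side of $F^1$ or $D$. Take $p=\sigma_{AF}$ and $t=\sigma_{BF}/p$, and let $q$ be the coefficient of $F\to D$.

In $G'(s)$ the gate contains $S\leftrightarrow F$. The ancestors of $F^1$ and $D$ are therefore $F^1$, $D$, $F$ and the sources of bidirected edges at these three. The set $R_A(B)$ consists of $B$ and the sources of bidirected edges at $B$, and it contains none of those ancestors. Hence $\sigma_{BF^1}=t\sigma_{AF^1}$ and $\sigma_{BD}=t\sigma_{AD}$, where $t$ is the coefficient of $A\to B$. Take $p=\sigma_{AF^1}/\ell_{F^1}$ and $q=\sigma_{AD}/p$.

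*Step 4: row 7.* Along each directed edge between factors or observed variables, the site of the parent is contained in the site of the child. Each bidirected edge joins near variables. So two observed variables with a common ancestor are near.

Row 6 and the diagonal impose nothing. Thus every polynomial vanishing on $\Sigma_\Gamma$ is entailed.

*Step 5: all small values are attained.* Treat each bidirected edge as an error covariance $\omega$. A small $\omega$ is realized by a source of variance $1$ with coefficients $\sqrt{|\omega|}$ and $\pm\sqrt{|\omega|}$, after reducing the two error variances by $|\omega|$.

Call the edges $v\to v^i$, $F\to D$, $N\to A$, $Y\to A$ and $A\to B$ *preset*, and all other edges *adjustable*. No two adjustable edges join the same pair. Consider the map that sends the adjustable edge parameters and the error variances to the covariances across adjustable edges and the variances of all factors and observed variables. At the point where all edge parameters are $0$ and all error variances are $1$, its Jacobian is the identity. By the implicit function theorem, for all small preset coefficients we can prescribe any small covariances across the adjustable edges, and any variances near $1$.

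Preset $v\to v^i$ to $\ell_{v^i}$ and $F\to D$ to $q$. In $G'(s)$, also preset $A\to B$ to $t$, and $N\to A$ and $Y\to A$ to small nonzero values. Prescribe variance $1$ for the factors, the desired variances for the observed variables, and the values $x$ and $z$ across the corresponding edges. In $G(s)$, prescribe $\sigma_{AF}=p$ and $\sigma_{BF}=tp$. In $G'(s)$, prescribe $\sigma_{AF^1}=p\ell_{F^1}$ and $\sigma_{AD}=pq$. By Steps 1–4 the resulting covariance matrix is $\Sigma_\Gamma$.

An entailed polynomial therefore vanishes on $\Sigma_\Gamma$ for an open set of values of the indeterminates, and hence identically. □

### B.3 Every equivalent model contains a selection

Let $H$ be any member of $\mathcal T(G_\Gamma)$. By Lemma 10, its vanishing tetrads and partial correlations of order at most one can be read from Table 1. Since the diagonal is free, no correlated pair becomes uncorrelated given a third observed variable. The next lemma adapts to this setting the analysis of pure clusters in Silva et al. (2006).

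**Lemma 14** *For each factor $v$ there is a latent $h(v)$ of $H$ such that:*

*(i) $h(v)$ separates each $v^i$ from the other indicators of $v$ and from every variable exposed to $v$;*

*(ii) for each visible pair $u,v$, the latents $h(u)$ and $h(v)$ are distinct and correlated, and for all $i,j$,*

$$\rho_{u^iv^j}=\rho_{u^ih(u)}\,\rho_{h(u)h(v)}\,\rho_{h(v)v^j};\tag{3}$$

*(iii) for each angle $(u,m,v)$, $h(m)$ separates $h(u)$ and $h(v)$.*

**Proof:** (i) Each factor has a link, so some variable is exposed to it. For every $Z$ exposed to $v$, the variables $v^1,v^2,v^3,Z$ satisfy the hypotheses of Lemma 13. By Lemma 12(iii), the resulting latent does not depend on $Z$.

(ii) By (i), the ratio $\rho_{u^iv^j}/(\rho_{u^ih(u)}\rho_{h(v)v^j})$ depends on neither $i$ nor $j$. Choose $i,j$ with $h(u)\Rightarrow u^i$ and $h(v)\Rightarrow v^j$. Lemma 12(ii) gives $\rho_{u^ih(v)}=\rho_{u^ih(u)}\rho_{h(u)h(v)}$. Since $h(v)$ separates $u^i$ and $v^j$, equation (3) follows. Its left side is nonzero, so the latents are correlated. If they were equal, we would have $\sigma_{u^1v^1}\sigma_{u^2v^2}=\sigma_{u^1u^2}\sigma_{v^1v^2}$, which fails in Table 1.

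(iii) Table 1 gives $\rho_{u^1v^1}\rho_{m^1m^2}=\rho_{u^1m^1}\rho_{m^2v^1}$. Substitute (3) and (i), and cancel the correlations between indicators and their latents. □

**Lemma 15** *If $(\Gamma,w_0)$ is not colorable, then $h(S)\Rightarrow h(F)\Rightarrow F^1$ in $H$.*

**Proof:** For factors, write $u\Rightarrow v$ for $h(u)\Rightarrow h(v)$. By Lemmas 14 and 12(i), each angle $(u,m,v)$ satisfies $m\Rightarrow u$ or $m\Rightarrow v$. If $u\Rightarrow m$, acyclicity leaves only $m\Rightarrow v$.

Using the angles $(c,m,c')$, we can descend each tree from its root to a leaf by steps $m\Rightarrow c$. We claim that the leaves reached form a selection.

Suppose that two of them, $T$ and $U$, are in conflict. The other two kinds of angle give

$$T\Rightarrow\bar T\Rightarrow K\quad\text{and}\quad U\Rightarrow\bar U\Rightarrow K\qquad\text{for both }K\in\{K_{TU},K_{UT}\}.$$

Put $P=h(\bar T)$ and $Q=h(\bar U)$. The roots of the two trees are linked, so their latents have a common ancestor, which is also an ancestor of $P$ and $Q$. Take a directed path from this ancestor through $P$ to $h(K_{TU})$. Since $Q\Rightarrow h(K_{TU})$, the path contains $Q$. So one of $P,Q$ is an ancestor of the other, say $\mathrm{An}(Q)\subseteq\mathrm{An}(P)$.

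For both nodes $K$, the set $R_P(h(K))$ is then disjoint from $\mathrm{An}(P)\cup\mathrm{An}(Q)$, and (2) gives $\rho_{h(K)Q}=\rho_{h(K)P}\,\rho_{PQ}$. By (3),

$$[K_{TU}^1K_{UT}^1\,|\,\bar T^1\bar U^1]=0.$$

In Table 1 the four entries of this minor involve four different indeterminates $x$, so it does not vanish. This contradiction proves the claim.

By (1), the leaf reached in the gate is $F$. Thus $h(S)\Rightarrow h(F)$. Comparing (3) with $\rho_{S^1F^1}=\rho_{S^1h(S)}\rho_{h(S)F^1}$ shows that $h(F)$ separates the correlated vertices $h(S)$ and $F^1$. Lemma 12(i) and acyclicity give $h(F)\Rightarrow F^1$. □

**Proof of Theorem 6:** The construction takes polynomial time. In the sparse version every edge joins near variables, and the number of variables near a given one is bounded in terms of the maximum degree of $\Gamma$. In the dense version, the determinant whose vanishing expresses $\rho_{ab.\mathbf Z}=0$ is a polynomial in the free diagonal entries. The coefficient of $\prod_{c\in\mathbf Z}\sigma_{cc}$ in it is $\sigma_{ab}\ne0$, so it does not vanish.

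Part 1 follows from (1) and Lemma 10, using $G'(s)$.

For part 2, let $H\in\mathcal T(G_\Gamma)$. By row 5, $[AB\,|\,F^1D]=0$, so this minor has a choke point $Q$ in $H$.

Suppose that $Q$ is on the $\{A,B\}$ side. By Lemma 15, every trek from $A$ or $B$ to $h(S)$ extends to a trek to $F^1$ with the same $\{A,B\}$ side. So $Q$ is a choke point of $[AB\,|\,F^1h(S)]$. Since $h(S)$ separates $S^1$ from $A$ and from $B$, we obtain $[AB\,|\,F^1S^1]=0$. But in Table 1 this minor equals $p\,\ell_{F^1}\ell_{S^1}(x_{BS}-t\,x_{AS})$, which is nonzero.

Hence $Q$ is on the $\{F^1,D\}$ side. If $Z$ is a proper ancestor of $A$, every trek from $Z$ to $F^1$ or $D$ extends to a trek from $A$ with the same $\{F^1,D\}$ side. Therefore

$$[ZA\,|\,F^1D]=0\qquad\text{for every proper ancestor }Z\text{ of }A.\tag{4}$$

*$A$ and $N^1$ have no common parent.* The latent $h(N)$ lies on every trek between them, so a common parent would be $h(N)$. It separates $N^1$ from $F^1$ and from $D$, so (4) would give $[N^1A\,|\,F^1D]=0$. In Table 1 this minor equals $p\,\ell_{N^1}\ell_{F^1}(q\,x_{NF}-x_{DN})\ne0$.

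*$Y$ is not an ancestor of $A$.* This follows from (4), since $[YA\,|\,F^1D]=p\,\ell_{F^1}(q\,x_{YF}-z_{YD})\ne0$.

*$A$ is not an ancestor of $Y$.* Choose $\{i,j,k\}=\{1,2,3\}$ with $h(F)\Rightarrow F^i$ and $h(F)\Rightarrow F^j$. The item $Y$ is exposed to $F$. If $A$ were an ancestor of $Y$, Lemma 12(ii) would show that $h(F)$ separates $A$ from $F^i$ and from $F^j$. Then $[F^iF^j\,|\,AF^k]=0$. This fails in Table 1, because at least one of $\sigma_{AF^i},\sigma_{AF^j}$ belongs to row 6. □

### B.4 Rules and complexity

**Proof of Theorem 7:** Let $L^\omega_{\infty\omega}$ be first-order logic extended by infinite conjunctions and disjunctions, with only finitely many distinct variables in each formula. We use two published facts.

- On finite structures, every relation defined by inflationary fixed points of first-order formulas is definable in $L^\omega_{\infty\omega}$ (Libkin, 2004, Chapters 10–11). This includes the output of any rule system, as a relation on the structure whose elements are the observed variables and whose basic relations are the tests.
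- No sentence of $L^\omega_{\infty\omega}$ defines 3-colorability of finite graphs (Dawar, 1998).

Suppose a rule system is sound and complete for common parents, and run it on $G_\Gamma$, in either version. If $(\Gamma,w_0)$ is not colorable, it outputs $(A,N^1)$ by completeness. If $(\Gamma,w_0)$ is colorable, every test has the same answer on $G_\Gamma$ as on $G'(s)$, so by soundness it does not output that pair.

We now express this outcome in the language of $\Gamma$. Each observed variable of $G_\Gamma$ has a unique name consisting of a label from a fixed finite set and a tuple of vertices of $\Gamma$. Depending on the label, the tuple is empty, a single vertex, or an ordered pair of adjacent vertices. For example, an indicator of $K_{T_{w,i}T_{w',j}}$ has the tuple $(w,w')$, and its label records $i$, $j$ and the number of the indicator.

Given $k$ observed variables, consider their submatrix of $\Sigma_\Gamma$. Up to renaming indeterminates, it is determined by their labels and by the equalities and adjacencies among $w_0$ and the at most $2k$ vertices in their names. By Lemma 10, each test is therefore a quantifier-free condition on these vertices once the labels are fixed. The same is true of equality.

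Take the formula defining the output. Replace each of its variables by two vertex variables. Replace each quantifier by a finite disjunction or conjunction over labels, followed by quantification over the tuples allowed for that label. Replace each atomic formula by its quantifier-free condition. Evaluating at the fixed names $A$ and $N^1$ gives a formula $\psi(w_0)$ of $L^\omega_{\infty\omega}$ that holds in $\Gamma$ exactly when $(\Gamma,w_0)$ is not colorable.

Then $\neg\exists w_0\,\psi(w_0)$ defines 3-colorability, contradicting Dawar's theorem. For ancestry, use the pair $(A,Y)$. □

**Proof of Theorem 8:** *Hardness.* Deciding 3-colorability is NP-complete for graphs of maximum degree four (Garey et al., 1976). Joining one vertex from each component along a path preserves the answer and gives a connected graph of degree at most six. All the hardness claims now follow from the two versions of Theorem 6.

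*Membership in NP.* By Theorem 11, membership of a given graph in $\mathcal T(G)$ can be checked in polynomial time by searching for common ancestors and choke points. It remains to show that a witness $H$ can be taken to have polynomial size. We use the latent projection of Verma and Pearl (1990).

Let there be $n$ observed variables. Let $\mathbf Z$ consist of these variables, one choke point for each vanishing $2\times2$ minor of their covariance matrix, and, for question 1, the common latent parent. Then $|\mathbf Z|=O(n^4)$. Define $H'$ on $\mathbf Z$ as follows.

- Put $a\to b$ if $H$ has a directed path from $a$ to $b$ with no interior vertex in $\mathbf Z$.
- Put $a\leftrightarrow b$, for $a\ne b$, if some vertex outside $\mathbf Z$ has directed paths to both $a$ and $b$ that meet $\mathbf Z$ only at their ends.

Ancestral relations within $\mathbf Z$ are unchanged, and edges within $\mathbf Z$ are kept. So $H'$ is a latent variable graph of polynomial size with the required common parent or ancestor.

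For every trek between members of $\mathbf Z$ in either graph, the other graph has a trek with the same members of $\mathbf Z$ on each side. Hence the same covariances vanish, and the same members of $\mathbf Z$ are choke points. In particular, every $2\times2$ minor that vanishes in $H$ vanishes in $H'$.

For the converse, the only remaining case is a minor whose choke point in $H'$ is the source of an edge $a\leftrightarrow b$. This source is then the top of every relevant trek. So neither $a$ nor $b$ is an ancestor of both a row variable and a column variable. It follows that the row side of every relevant trek leaves the source through the same one of $a,b$. That vertex is a choke point in $\mathbf Z$, so the minor vanishes in $H$ as well. Thus $H'\in\mathcal T(G)$. □

**Proof of Corollary 9:** Existence and uniqueness of the two latents follow from Lemmas 13 and 12(iii). In $G_\Gamma$, the indicators of $S$ and $F$ form a pure measurement model of two correlated latents. If $(\Gamma,w_0)$ is not colorable, Lemma 15 makes $h(S)$ an ancestor of $h(F)$ in every member of $\mathcal T(G_\Gamma)$. If it is colorable, then $G'(s)\in\mathcal A(G_\Gamma)$ has $S$ and $F$ as the two separating latents, and there $S$ is not an ancestor of $F$. □
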